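# Tight Concentration Inequalities for Sub-Weibull Random Variables under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bong and Kuchibhotla studied the worst-case moments and tails of weighted sums of independent random variables with bounded Generalized Bernstein–Orlicz norms. We solve the same extremal problem assuming only $k$-wise independence. For every $k\ge2$, every tail order $\alpha>0$ and arbitrary weights, we determine all worst-case moments and upper quantiles, up to constants depending only on $\alpha$. One consequence is that, for $n$ summands with pure Weibull-type tail bounds of order $\alpha\le1$, the inequalities of the independent case hold at all moment orders under $n^\alpha$-wise independence. This amount of independence is necessary. The moments have the same order for $k=2m$ and $k=2m+1$, but the quantiles can differ by an unbounded factor. We apply the results to Monte Carlo averages.

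**Keywords:** concentration inequality; sub-Weibull random variables; generalized Bernstein–Orlicz norm; $k$-wise independence; Riesz product.

**MSC2020:** 60E15; 60G50.

## 1 Introduction

Exponential inequalities for sums usually rest on two assumptions: the summands have light tails, and they are mutually independent. Both can fail in practice. Products and powers of Gaussian variables may have no moment generating function. Samples drawn by hashing or from orthogonal arrays are only *$k$-wise independent*, which means that every subfamily of at most $k$ variables is independent.

Sub-Weibull variables address the first difficulty. For a nondecreasing function $g$, let $\|X\|_g=\inf\{\eta>0:\mathbb E g(|X|/\eta)\le1\}$. The Generalized Bernstein–Orlicz (GBO) norm of Kuchibhotla and Chakrabortty [10], in the form used by Bong and Kuchibhotla [3], corresponds to
$$\phi_{\alpha,L}(x)=\exp\big(\min\{x^2,(x/L)^\alpha\}\big)-1 .$$
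The main theorem of [3] concerns $X^*=\sum_{i=1}^na_iX_i$, where the $X_i$ are independent and centered with $\|X_i\|_{\phi_{\alpha,L_i}}\le1$. In the notation of Section 2, it reads
$$\sup\|X^*\|_p\asymp\sqrt p\,\|a\odot\bar L\|_2+p^{1/\alpha}\big\|((a\odot L)_{(i)}:i\le p)\big\|_\beta .\tag{1.1}$$
It builds on the moment estimates of [6, 7, 11]; see Remark 2.2 for the range $\alpha>2$. More recently, Shen and Lv [18] obtained refinements for $\alpha\ge1$ that account for variances and cover martingales. Louart and Tan [12] studied sums with no restriction on the dependence.

Under $k$-wise independence, even moments of order at most $k$ agree with those of the independent case. Markov's inequality then gives the standard tail bounds for bounded summands [1, 17], and Skorski [19] found the sharp form of these low-order moments. This argument does not determine higher moments, nor does it show whether the resulting tails are attained. The closest results on these two questions concern binary variables. The maximal probability that all bits equal one is studied in [2, 15], and tail lower bounds for unweighted sums of signs appear in [4, 5]. Pass and Spektor [14] bound higher moments of sums of signs in terms of $n$ and $\|a\|_2$, with a sharp constant for $k=2,3$. We know of no two-sided result for a prescribed weight vector and unbounded summands.

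In this paper we replace independence in (1.1) by $k$-wise independence and obtain matching upper and lower bounds for all $k$, $p$, $\alpha$, $a$ and $L$. We deduce how much independence the inequalities of [3] need. We also determine the worst-case quantiles. These require a separate argument, since they depend on the parity of $k$ in a way that the moments do not.

Several ingredients have precedents. The $K$-functional of $(\ell_1,\ell_2)$ was used for Rademacher sums by Montgomery-Smith [13]. For $k=2$, our moment functional is of the type found in Paley's inequality for bounded orthonormal systems [20, Chapter XII]. We control large summands by elementary symmetric polynomials, an idea of [17]. Polynomial extrapolation underlies the duality arguments of [4, 5], and Riesz products with an imaginary parameter appear in [16]. We combine the last two ideas to construct $k$-wise independent laws with unequal marginals.

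## 2 Main Results

Fix $\alpha>0$, an integer $k\ge2$, a nonzero vector $a\in[0,\infty)^n$ and $L\in(0,\infty)^n$. We study $X^*=\sum_ia_iX_i$ over the class
$$\mathcal X^k_{\alpha,L}=\big\{(X_1,\dots,X_n)\ k\text{-wise independent}:\ \mathbb EX_i=0,\ \|X_i\|_{\phi_{\alpha,L_i}}\le1\big\}.$$
For $k\ge n$ this is the class considered in [3]. Given $p\ge1$, put
$$r=2\lfloor k/2\rfloor,\qquad\kappa=k-r\in\{0,1\},\qquad q=\min\{p,r\}.$$
For $b\in[0,\infty)^n$ and $x\ge1$, define
$$K_b(x)=\max\Big\{\sum_ib_iy_i:\ y\in[0,1]^n,\ \|y\|_2^2\le x\Big\}.$$
Up to absolute constants, $K_b(x)$ equals $\sum_{i\le x}b_{(i)}+\sqrt x\,(\sum_{i>x}b_{(i)}^2)^{1/2}$; see [8] or Lemma 5.1.

**Notation.** We write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the sorted entries of $b$, continued by zeros. Also, $a\odot L=(a_iL_i)_i$ and $\bar L_i=\max\{1,L_i\}$. The exponent $\beta=\beta(\alpha)$ equals $\alpha/(\alpha-1)$ if $\alpha>1$ and $\infty$ otherwise. The constant $C=C(\alpha)$ depends only on $\alpha$ and may vary between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. In particular, these constants do not depend on $k$.

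### 2.1 Optimal Moment Bound

Define
$$\Lambda(b,p)=\Big(K_b(q)^p+(p-q)\sum_{l\ge1}2^{-ql}K_b(4^lq)^p\Big)^{1/p},$$
$$M_\alpha(b,p)=p^{1/\alpha}\|(b_{(i)}:i\le q)\|_{\beta(\alpha)}+(p/q)^{1/\alpha}\Lambda(b,p).$$

**Theorem 2.1.** *For all $\alpha>0$, $k\ge2$ and $p\ge1$,*
$$\sup_{\mathcal X^k_{\alpha,L}}\|X^*\|_p\le C(\alpha)\big(M_2(a,p)+M_\alpha(a\odot L,p)\big).$$
*Conversely, for the same parameters,*
$$\sup_{\mathcal X^k_{\alpha,L}}\|X^*\|_p\ge\frac1{C(\alpha)}\big(M_2(a,p)+M_\alpha(a\odot L,p)\big).$$

The first term of $M_\alpha$ comes from at most $q$ large summands. The second comes from rare events on which many summands move together. For example, let $a_i=L_i=1$, $\alpha\le1$ and $r\le\min\{p,n\}$. Summing the geometric series gives
$$\sup_{\mathcal X^k_{\alpha,L}}\|X^*\|_p\asymp p^{1/\alpha}+(p/r)^{1/\alpha}\,n\,(r/n)^{r/(2p)}.$$

**Remark 2.2.** The independent case is obtained by taking $k\ge\max\{n,p+1\}$, so that $q=p$. With $b=a\odot L$, the rate becomes
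$$\sqrt p\,\|a\|_2+p^{1/\alpha}\|(b_{(i)}:i\le p)\|_\beta+\sqrt p\,\|(b_{(i)}:i>p)\|_2 .$$
For $\alpha\le2$ this is (1.1), by Hölder's inequality. We sort $a\odot L$ by its own entries, as is implicit in [3] when the last norm in (1.1) is identified with $\|a\odot L\|_\infty$ for $\alpha\le1$.

For $\alpha>2$ the displayed rate agrees with [6], whereas the lower bound in (1.1) fails. Indeed, for $n=a_1=1$ the true order is $\sqrt p+L_1p^{1/\alpha}$, which is much smaller than $\sqrt p\,L_1$ when $p$ and $L_1$ are large. See also [18] for the change at $\alpha=2$.

### 2.2 Optimal GBO Norm Bound

We next ask how much independence is needed to retain the conclusions of [3]. Let
$$\Gamma_k=\sup_{p\ge1}\ \sup_{\mathcal X^k_{\alpha,L}}\frac{\|X^*\|_p}{\sqrt p\,\|a\odot\bar L\|_2+p^{1/\alpha}\|a\odot L\|_\beta}.$$
For $\alpha\le1$, this is the best constant in the upper bound of (1.1) under $k$-wise independence.

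**Theorem 2.3.** *Let $0<\alpha<2$ and $L^*=\|a\odot L\|_\beta/\|a\odot\bar L\|_2$. Then*
$$\sup_{\mathcal X^k_{\alpha,L}}\|X^*\|_{\phi_{\alpha,L^*}}\asymp\Gamma_k\,\|a\odot\bar L\|_2,$$
*and*
$$1+\frac{\|a\odot L\|_1}{k^{1/\alpha}\|a\odot L\|_\beta}\ \lesssim\ \Gamma_k\ \lesssim\ 1+\frac{\|a\odot\bar L\|_1}{k^{1/\alpha}\|a\odot L\|_\beta}.$$

The two bounds match when all $L_i\ge1$. In that case, for $\alpha\le1$, the estimate (1.1) holds for all $p$ if and only if
$$k\gtrsim\big(\|a\odot L\|_1/\|a\odot L\|_\infty\big)^\alpha .$$
Thus $k\ge n^\alpha$ suffices for every weight vector, and this order is necessary when the $a_iL_i$ are equal.

### 2.3 Optimal Tail Probability Bound

For the probability level $e^{-p}$, put $N=qe^{2p/q}$ and
$$T_\alpha(b,p)=p^{1/\alpha}\|(b_{(i)}:i\le q)\|_{\beta(\alpha)}+K_b(N)+\sup_{1\le u\le p/q}\ \sum_{i\le Ne^{-\kappa u/q}}b_{(i)}\min\Big\{u,\log\frac{eN}i\Big\}^{1/\alpha}.$$

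**Theorem 2.4.** *Let $T(p)=T_2(a,p)+T_\alpha(a\odot L,p)$. For all $\alpha>0$, $k\ge2$ and $p\ge2$,*
$$\sup_{\mathcal X^k_{\alpha,L}}\mathbb P\big[|X^*|\ge C(\alpha)T(p)\big]\ \le\ e^{-p}\ \le\ \sup_{\mathcal X^k_{\alpha,L}}\mathbb P\big[|X^*|\ge T(p)/C(\alpha)\big].$$

Both inequalities are at the same level $e^{-p}$. This matters because $T(p)$ can grow exponentially in $p/r$, so a constant lost in the exponent cannot be moved to the threshold.

The Cauchy–Schwarz inequality gives the simpler estimate
$$T(p)\lesssim e^{p/r}\sqrt r\,\|a\odot\bar L\|_2+p^{1/\alpha}\|((a\odot L)_{(i)}:i\le r)\|_\beta,\qquad p\ge r.$$
Markov's inequality applied to (1.1) at order $r$ would give $e^{p/r}r^{1/\alpha}$ in place of $p^{1/\alpha}$.

For even $k$, the supremum in $T_\alpha$ is attained at $u=p/q$. For odd $k$, larger values of $u$ shorten the sum, and this effect cannot be absorbed into the constants. Section 6 shows that, for each fixed even $r$, passing from $k=r$ to $k=r+1$ can reduce $T(p)$ by a factor of order $\log p$. A parity effect for the probability that all bits equal one is known from [2, 15].

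## 3 Application

The values of a uniformly random polynomial of degree less than $k$ over a finite field, taken at distinct points, are $k$-wise independent [9]. A Monte Carlo average of $n$ terms can therefore be computed from only $k$ random field elements. The next theorem gives the best error guarantee that follows from $k$-wise independence and a GBO bound on the centered terms.

**Theorem 3.1.** *Let $\alpha\le1$, $2\le k\le n$, $L=(1,\dots,1)$, $p\ge2$ and $N=qe^{2p/q}$. Set*
$$\Delta=\frac{p^{1/\alpha}}n+\begin{cases}\sqrt{N/n},&N\le n,\\ \log^{1/\alpha}(eN/n),&N>n.\end{cases}$$
*For every family in $\mathcal X^k_{\alpha,L}$, the error $|n^{-1}\sum_iX_i|$ is at most $C(\alpha)\Delta$ with probability at least $1-e^{-p}$. For some family, it is at least $\Delta/C(\alpha)$ with probability at least $e^{-p}$.*

Consequently, for $\delta\le e^{-r}$ and $\varepsilon\le1/C(\alpha)$, the sample size needed for accuracy $\varepsilon$ at confidence $1-\delta$ has order
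$$\frac{r\,\delta^{-2/r}}{\varepsilon^2}+\frac{\log^{1/\alpha}(1/\delta)}{\varepsilon}.$$
The second term, which is the cost of heavy tails, is the same as for independent samples. The $r$-th moment method gives $r^{1/\alpha}\delta^{-1/r}/\varepsilon$ in its place.

## 4 Discussion

We have determined the worst-case moments and upper quantiles of weighted sub-Weibull sums at every degree of independence, from pairwise to mutual. For $p\le r$ the rates are those of the independent case. The new content is the range $p>r$, where the worst case can be a strongly dependent family.

As in [3], the constants depend on $\alpha$ and are not optimized. It would be useful to have an analogue of Latała's formula [11] for $k$-wise independent couplings of arbitrary prescribed marginals. Lemma 5.3 does not use the Weibull form of the tails and may help with that problem.

## 5 Proofs

### 5.1 Preliminary Lemmas

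Write $\gamma=1/\alpha$. Let $\mathcal Y^k_\alpha$ be the class of $k$-wise independent families $\xi=(\xi_i)_{i\le n}$ with $\mathbb E\xi_i=0$ and $\mathbb E\exp(|\xi_i|^\alpha)\le2$. Let $b\ne0$ be nonnegative and nonincreasing, continued by zeros, and put
$$S=\sum_ib_i\xi_i,\quad Y_i=|\xi_i|^\alpha,\quad K=K_b,\quad A(x)=\sum_{i\le x}b_i,\quad R(x)=\Big(\sum_{i>x}b_i^2\Big)^{1/2}.$$
The vectors $b_I$ and $b_{\le x}$ are obtained by setting the entries outside $I$, or outside $\{i\le x\}$, to zero. Let $G$ denote the third term of $T_\alpha(b,p)$. Keeping only the indices $i\le Ne^{-u}$ in that term shows that
$$u^\gamma A(Ne^{-u})\le G,\qquad1\le u\le p/q.\tag{5.1}$$

The first lemma collects standard properties of $K$.

**Lemma 5.1.** *Let $x,\lambda\ge1$ and $x'\ge0$.*

1. *$\|b\|_2\le K(x)\le K(\lambda x)\le\sqrt\lambda K(x)$, and $A(\lambda x)\le2\lambda A(x)$.*
2. *$A(x)\le K(x)\le A(x')+\sqrt xR(x')$.*
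3. *If $I\subset\{i>x\}$, then $\sqrt x\|b_I\|_2\le\max\{K_{b_I}(x),2A(x)\}$. In particular, $\sqrt xR(x)\le2K(x)$.*

All upper bounds come from the following decomposition.

**Lemma 5.2.** *Let $\xi\in\mathcal Y^k_\alpha$. There are random variables $J\ge0$ and $(W_x)_{x\ge r}$ such that, for every $x\ge r$,*
$$|S|\le J+|W_x|+CK(x)+C\sum_{i\le x}b_i\min\Big\{Y_i,\log\frac xr,\log\frac xi\Big\}^\gamma.\tag{5.2}$$
*With $F(t)=t^\gamma\|b_{\le r}\|_\beta+(t/r)^\gamma A(re^{t/(2r)})$, they satisfy*
$$\mathbb P[J>CF(t)]\le e^{-t},\qquad t\ge r,\tag{5.3}$$
$$\mathbb E[VW_x^r]\le\big(C\sqrt{r/x}\,K(x)\big)^r.\tag{5.4}$$
*In (5.4), $V=1$. If $k$ is odd, $V$ may also be any fixed convex combination of $e^{Y_1},\dots,e^{Y_n}$.*

For the lower bounds, we place a prescribed product measure inside a $k$-wise independent law.

**Lemma 5.3.** *Let $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i(1+g_i)\mu_i$ be products of probability measures on finite sets. Suppose that $B,H\ge1$ satisfy*
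$$\max_i\|g_i\|_\infty\le B,\qquad\sum_i\|g_i\|_\infty^2\le rH^2.$$
*Then there is a probability measure $\pi$ whose marginals on any $k$ or fewer coordinates are those of $\mu$, and such that*
$$\pi\ge(7H)^{-r}(2B)^{-\kappa}\,\nu .$$

**Lemma 5.4.** *For every $p\ge2$ there is $\xi\in\mathcal Y^k_\alpha$, with symmetric marginals, such that $\mathbb P[|S|\ge T_\alpha(b,p)/C]\ge e^{-p}$.*

The lemmas are proved in Section 5.4.

### 5.2 Proofs for Main Results

We first separate the two tail regimes. For $X\in\mathcal X^k_{\alpha,L}$, let $E_i=\{X_i^2\le(|X_i|/L_i)^\alpha\}$, and set $X_i'=X_i\mathbf 1_{E_i}$ and $X_i''=X_i\mathbf 1_{E_i^c}/L_i$. Then $\mathbb E\exp(X_i'^2)\le2$ and $\mathbb E\exp(|X_i''|^\alpha)\le2$. Centering multiplies the corresponding Orlicz norms by at most $C$, and coordinatewise maps preserve $k$-wise independence. Hence
$$X_i=C\xi_i'+CL_i\xi_i''\qquad\text{with }\xi'\in\mathcal Y^k_2,\ \xi''\in\mathcal Y^k_\alpha .$$
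Conversely, $\mathcal Y_2^k\subset\mathcal X^k_{\alpha,L}$, and $L\odot\xi\in\mathcal X^k_{\alpha,L}$ for every $\xi\in\mathcal Y^k_\alpha$. It therefore suffices to prove Theorems 2.1 and 2.4 for $S$, with rates $M_\alpha(b,p)$ and $T_\alpha(b,p)$, and with $e^{-p}/2$ in the upper tail bound.

#### Proof of Theorem 2.1

Put $x_l=4^lr$ and $K_l=K(x_l)$ for $l\ge0$, and write $\Lambda=\Lambda(b,p)$.

**Upper bound for $p\ge r$.** Since $K_j\ge2^{j-l}K_l$ for $j\le l$,
$$\Lambda^p\ge2^{-lp}K_l^p\Big(1+(p-r)\sum_{j=1}^l2^{(p-r)j}\Big)\ge2^{-rl}K_l^p.$$
Also $A(re^{(l+1)/2})\le K_{l+1}\le2K_l$, so
$$F(r(l+1))\le2(l+1)^\gamma2^{rl/p}\big(r^\gamma\|b_{\le r}\|_\beta+\Lambda\big).$$
The inequality $y^\gamma\le Ce^{y/10}$ at $y=r(l+1)/p$ gives $(l+1)^{\gamma p}\le C^p(p/r)^{\gamma p}e^{rl/10}$. By (5.3), and because $2e^{-9/10}<1$,
$$\mathbb EJ^p\le C^p\sum_{l\ge0}e^{-rl}F(r(l+1))^p\le C^pM_\alpha(b,p)^p.$$

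It remains to bound $f=(|S|-J)_+$. Define
$$d_h=(h+1)^\gamma-h^\gamma,\qquad U_l=\sum_{h=0}^ld_hK_{l-h}.$$
The sequence $U_l$ is nondecreasing, and $U_l\ge\max\{K_l,(l+1)^\gamma K_0\}$. Moreover, $U_{l+1}\le2U_l+d_{l+1}K_0\le\rho U_l$, where $\rho=2+2^\gamma$.

Apply (5.2) at $x=x_l$. For $x_{j-1}<i\le x_j$, with $x_{-1}=0$, the minimum in (5.2) is at most $(l-j+1)\log4$. The last sum in (5.2) is thus at most $C\sum_{h\le l}d_hA(x_{l-h})\le CU_l$. Together with (5.4), this shows that $\tau_l=CU_l$, for a large enough $C$, satisfies
$$f\le|W_{x_l}|+\tau_l/2,\qquad\|W_{x_l}\|_r\le2^{-l}\tau_l/2.$$
Hence $\|f\|_r\le\tau_0$ and $\mathbb E[f^r;f>\tau_l]\le2^{-rl}\tau_l^r$. Since $\tau_l\to\infty$,
$$f^{p-r}\le\tau_0^{p-r}+\sum_{l\ge0}\big(\tau_{l+1}^{p-r}-\tau_l^{p-r}\big)\mathbf 1\{f>\tau_l\}.$$
Multiply by $f^r$, take expectations, and use $\rho^{p-r}-1\le(p-r)\rho^p$. This gives
$$\mathbb Ef^p\le C^p\Big(K_0^p+(p-r)\sum_{l\ge0}2^{-rl}U_l^p\Big).$$
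By Minkowski's inequality,
$$\Big(\sum_{l\ge0}2^{-rl}U_l^p\Big)^{1/p}\le\Big(\sum_{h\ge0}d_h2^{-rh/p}\Big)\Big(\sum_{l\ge0}2^{-rl}K_l^p\Big)^{1/p}.$$
The first factor is at most $2\int_0^\infty\gamma v^{\gamma-1}2^{-rv/p}\,dv\lesssim(p/r)^\gamma$. Since $(p-r)\sum_{l\ge0}2^{-rl}K_l^p\le p\Lambda^p$, we conclude that $\|f\|_p\lesssim(p/r)^\gamma\Lambda$.

**Upper bound for $p<r$.** Let $r'$ be the smallest even integer with $r'\ge p$. Then $r'\le r$ and $r'\le3\lfloor p\rfloor$. The preceding case, with both $k$ and $p$ replaced by $r'$, gives
$$\|S\|_p\le\|S\|_{r'}\lesssim r'^{\,\gamma}\|b_{\le r'}\|_\beta+K(r')\lesssim M_\alpha(b,p).$$

**Lower bound.** Let $\mathfrak m(b)$ be the supremum of $\|S\|_p$ over families in $\mathcal Y^k_\alpha$ with symmetric marginals. By Lemma 5.4,
$$\mathfrak m(b)\gtrsim e^{-t/p}\,T_\alpha(b,t),\qquad t\ge2.\tag{5.5}$$
The choice $t=\max\{p,2\}$ settles the case $p\le r$. For $p>r$ it gives the first term of $M_\alpha$.

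Now let $p>r$ and $u=p/r$. At level $t=p+rl\log2$ we have $N=x_le^{2u}$. Lemma 5.1 and (5.1) give
$$u^\gamma K_l\le u^\gamma A(x_le^u)+2u^\gamma e^{-u/2}K(x_le^u)\lesssim T_\alpha(b,t).$$
So (5.5) yields $\mathfrak m(b)\gtrsim u^\gamma2^{-rl/p}K_b(x_l)$. This holds for every $l$ and, by permutation invariance, for every nonnegative vector $b$.

To combine different levels, we use $\mathfrak m(b)^p\ge\sum_j\mathfrak m(b_{I_j})^p$ for disjoint sets $I_j$. To see this, take independent admissible families on the sets $I_j$, with sums $S_j$, and multiply each family by an independent random sign $\epsilon_j$. The marginals are symmetric, so the resulting family is still $k$-wise independent. Since $p\ge2$,
$$\mathbb E\Big|\sum_j\epsilon_jS_j\Big|^p\ge\mathbb E\Big(\sum_jS_j^2\Big)^{p/2}\ge\sum_j\mathbb E|S_j|^p.$$
Consequently, with $\Sigma=(Cu^{-\gamma}\mathfrak m(b))^p$,
$$\sum_j2^{-rl_j}K_{b_{I_j}}(x_{l_j})^p\le\Sigma\tag{5.6}$$
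for all disjoint sets $I_j$ and all levels $l_j$. In particular, $K_0^p\le\Sigma$. Put $A_l=A(x_l)$ and $R_l=R(x_l)$, so that $K_l\le A_l+\sqrt{x_l}R_l$. We treat these two terms separately.

For the first term, let $l_0=0$, and let $l_{j+1}$ be the first $l$ with $A_l>2A_{l_j}$, stopping when none exists. Take $I_0=[1,r]$ and $I_j=(x_{l_{j-1}},x_{l_j}]$ for $j\ge1$. Then $K_{b_{I_j}}(x_{l_j})=\|b_{I_j}\|_1\ge A_{l_j}/2$. By (5.6),
$$\sum_{l\ge0}2^{-rl}A_l^p\le2^{p+1}\sum_j2^{-rl_j}A_{l_j}^p\le2\cdot4^p\,\Sigma.\tag{5.7}$$

For the second term we may assume $R_0>0$, and we select levels in the opposite direction. Let $l_0$ be the last $l$ with $R_l>0$, and let $l_{j+1}$ be the last $l$ with $R_l>2R_{l_j}$, stopping when none exists. Take $I_0=(x_{l_0},\infty)$ and $I_j=(x_{l_j},x_{l_{j-1}}]$ for $j\ge1$. Then $\|b_{I_j}\|_2\ge R_{l_j}/2$.

The numbers $\omega_l=2^{-rl}x_l^{p/2}$ form a geometric sequence with ratio $2^{p-r}$, and $(p-r)/(1-2^{r-p})\le p$. Therefore
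$$(p-r)\sum_{l\ge0}\omega_lR_l^p\le p\,4^p\sum_j\omega_{l_j}\|b_{I_j}\|_2^p\le p\,4^p\Big(\Sigma+2^p\sum_{l\ge0}2^{-rl}A_l^p\Big),$$
where the last step uses Lemma 5.1(3) and (5.6). Together with (5.7), this proves $\Lambda^p\le C^p\Sigma$. That is, $\mathfrak m(b)\gtrsim(p/r)^\gamma\Lambda$. ∎

#### Proof of Theorem 2.3

Proposition A.4 of [10], in the form recorded in [3], states that for every random variable $Z$ and every $\lambda>0$,
$$\|Z\|_{\phi_{\alpha,\lambda}}\asymp\sup_{p\ge1}\frac{\|Z\|_p}{\sqrt p+\lambda p^{\gamma}}.$$
Taking $\lambda=L^*$ gives the first assertion.

We have $\Lambda(b,p)\le\sqrt p\|b\|_2$ for $p\le r$, and $\Lambda(b,p)\le2\|b\|_1$ for $p>r$. Since $\gamma>1/2$ and $r\ge k/2$, Theorem 2.1 yields
$$\|X^*\|_p\lesssim\sqrt p\,\|a\odot\bar L\|_2+p^\gamma\|a\odot L\|_\beta+(p/k)^\gamma\|a\odot\bar L\|_1 .$$
This proves the upper bound on $\Gamma_k$.

At $p=1$ the rate in Theorem 2.1 is at least $\|a\odot\bar L\|_2\ge\|a\odot L\|_\beta$, so $\Gamma_k\gtrsim1$. Keeping a single term with $4^lr\ge n$ shows that $\liminf_{p\to\infty}\Lambda(b,p)\ge\|b\|_1$. Letting $p\to\infty$ in the definition of $\Gamma_k$ therefore gives $\Gamma_k\gtrsim k^{-\gamma}\|a\odot L\|_1/\|a\odot L\|_\beta$. ∎

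#### Proof of Theorem 2.4

The lower bound is Lemma 5.4. If $p<r$, then $M_\alpha(b,p)\le T_\alpha(b,p)$, and the upper bound follows from the moment bound and Markov's inequality.

Let $p\ge r$. By (5.1) at $u=p/r$, we have $F(2p)\lesssim T_\alpha(b,p)$. So (5.3) gives $J\lesssim T_\alpha(b,p)$ outside an event of probability $e^{-2p}\le e^{-p}/4$. We bound the other terms of (5.2) outside a second event of probability at most $e^{-p}/4$. Let $C_1$ be the constant in (5.4).

**Case of even $k$.** Take $x=N$. Since $\log(N/r)=2p/r$, the last sum in (5.2) is at most $2^\gamma G$. By (5.4),
$$\mathbb P[|W_N|>2C_1K(N)]\le2^{-r}(r/N)^{r/2}\le e^{-p}/4 .$$

**Case of odd $k$.** Here we let $x$ depend on the sample. Put $m=\lfloor p/r\rfloor$ and $V_0=1$. For $u=1,\dots,m$, define
$$N_u=Ne^{-u/r}\ge r,\qquad V_u=\frac1{A(Ne^{-u})}\sum_{i\le Ne^{-u}}b_ie^{Y_i}.$$
Let $\sigma$ be the first $u\in\{1,\dots,m-1\}$ with $V_u\le e^u$, and let $\sigma=m$ if there is none. We apply (5.2) at $x=N_\sigma$.

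On $\{\sigma=u\}$ we have $V_{u-1}\ge e^{u-1}$. Hence, by (5.4),
$$\mathbb P[|W_{N_\sigma}|>5C_1K(N)]\le\sum_{u=1}^m\frac{e^{1-u}\,\mathbb E[V_{u-1}W_{N_u}^r]}{(5C_1K(N))^r}\le5^{-r}e^{-p}\sum_{u\ge1}e^{1-u/2}\le\frac{e^{-p}}4.$$

It remains to show that the last sum in (5.2) is at most $CG$ on $\{\sigma=u\}$. If $u=m$, this follows from $\log(N_u/r)\le2p/r\le4u$. Suppose $u<m$. The indices $Ne^{-u}<i\le N_u$ satisfy $\log(N_u/i)\le\min\{u,\log(eN/i)\}$, so they contribute at most $G$. For the remaining indices, use $y^\gamma\lesssim u^\gamma+e^{y-u}$, the bound $V_u\le e^u$, and (5.1):
$$\sum_{i\le Ne^{-u}}b_iY_i^\gamma\lesssim A(Ne^{-u})\,(u^\gamma+e^{-u}V_u)\le2G.\qquad∎$$

### 5.3 Proof for Application

#### Proof of Theorem 3.1

Take $b=(1,\dots,1)$. Since $\gamma\ge1$, a termwise comparison gives $T_2(b,p)\le T_\alpha(b,p)$. By Theorem 2.4, it suffices to show $T_\alpha(b,p)\asymp n\Delta$.

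The first two terms of $T_\alpha(b,p)$ are $p^\gamma$ and $\min\{\sqrt{nN},n\}$. For $0<y\le N$,
$$\sum_{i\le y}\log^\gamma(eN/i)\le\int_0^y\log^\gamma(eN/s)\,ds\lesssim y\log^\gamma(eN/y).\tag{5.8}$$
Using this with $y=\min\{n,N\}$ to bound $G$ proves $T_\alpha(b,p)\lesssim n\Delta$.

If $N\le e^2n$, the first two terms give the reverse inequality. Otherwise $u=\frac12\log(N/n)$ lies in $[1,p/q]$, because $q\le n$. Then (5.1) gives $G\ge nu^\gamma\gtrsim n\log^\gamma(eN/n)$. ∎

### 5.4 Proof of Lemmas

#### Proof of Lemma 5.1

For (1), test with $y=b/\|b\|_2$, and note that $y/\sqrt\lambda$ is feasible at $x$ whenever $y$ is feasible at $\lambda x$. The bound on $A$ holds because $A(j)/j$ is nonincreasing over the integers.

For (2), test with the indicator of $\{i\le x\}$. For the upper bound, apply the Cauchy–Schwarz inequality to the indices above $x'$.

For (3), note that $b_i\le2A(x)/x$ for $i>x$. If $\sqrt x\|b_I\|_2>2A(x)$, the vector $y=\sqrt x\,b_I/\|b_I\|_2$ is therefore feasible. ∎

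#### Proof of Lemma 5.2

Put $s_i=4\log_+(i/r)$ and $s_i'=12\log_+(x/i)$. Define
$$J=\sum_ib_i|\xi_i|\mathbf 1\{Y_i>s_i\},\qquad\zeta_i=b_i\xi_i\mathbf 1\{s_i'<Y_i\le s_i\},\qquad W_x=\sum_i(\zeta_i-\mathbb E\zeta_i).$$
For $s\ge0$, the assumption $\mathbb Ee^{Y_i}\le2$ gives
$$\mathbb E[e^{Y_i/2};Y_i>s]\le2e^{-s/2},\qquad\mathbb E[|\xi_i|+\xi_i^2;Y_i>s]\lesssim e^{-s/2}.\tag{5.9}$$

**The decomposition.** The summands with $Y_i\le\min\{s_i,s_i'\}$ vanish for $i>x$, and their total is bounded by the last term of (5.2). For $i\le x$ we have $|\mathbb E\zeta_i|\lesssim b_i$. For $i>x$ we have $s_i'=0$, so $\mathbb E\xi_i=0$ and (5.9) give $|\mathbb E\zeta_i|\lesssim b_i(r/i)^2$. Thus $\sum_i|\mathbb E\zeta_i|\lesssim A(x)+rb_r\lesssim K(x)$, which proves (5.2).

**The variable $J$.** Call an index $i$ *large* if $Y_i>s_i$. Let $I$ consist of the $r$ large indices with the greatest $Y_i$, or of all large indices if there are fewer than $r$. Put $D=\sum_{i\in I}Y_i$. By $r$-wise independence and (5.9),
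$$\mathbb Ee^{D/2}\le\sum_{|I'|\le r}\ \prod_{i\in I'}\mathbb E[e^{Y_i/2};Y_i>s_i]\le\exp\Big(2\sum_i\min\{1,(r/i)^2\}\Big)\le e^{4r}.$$
So $D\le2t+8r$ with probability at least $1-e^{-t}$.

By Hölder's inequality, or by subadditivity when $\alpha\le1$, we have $\sum_{i\in I}b_i|\xi_i|\le\|b_{\le r}\|_\beta D^\gamma$. A large index outside $I$ satisfies $s_i<Y_i\le D/r$, and hence $i\le re^{D/(4r)}$. Therefore
$$J\le\|b_{\le r}\|_\beta D^\gamma+(D/r)^\gamma A(re^{D/(4r)}).$$
Now (5.3) follows from Lemma 5.1(1).

**The variable $W_x$.** By (5.9), Lemma 5.1, and the inequality $ib_i\le A(x)$ for $i\le x$,
$$\sum_i\mathbb E\zeta_i^2\lesssim\sum_{i\le x}b_i^2(i/x)^2+R(x)^2\lesssim K(x)^2/x.$$
If $\zeta_i$ is not identically zero, then $s_i'<s_i$. This forces $i>r$ and $\max\{i,x\}\le r(i/r)^{4/3}$, so
$$b_i\le\frac{K(i)}i\le\frac{K(x)}i\sqrt{\frac{\max\{i,x\}}x}\le\frac{K(x)}{\sqrt{rx}}\Big(\frac ri\Big)^{1/3}.$$
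It follows that $|\zeta_i|\le b_is_i^\gamma\lesssim K(x)/\sqrt{rx}$.

Every term in the expansion of $VW_x^r$ involves at most $k$ variables. We may therefore assume full independence when computing its expectation. For independent centered variables $w_i$, Bernstein's inequality gives
$$\Big\|\sum_iw_i\Big\|_r\lesssim\Big(r\sum_i\mathbb Ew_i^2\Big)^{1/2}+r\max_i\|w_i\|_\infty .$$
With $w_i=\zeta_i-\mathbb E\zeta_i$, this bounds the $L^r$ norm of $W_x$, and of each of its subsums, by $C\sqrt{r/x}K(x)$. This proves (5.4) for $V=1$.

For $V=e^{Y_j}$, use $|W_x|\le\|w_j\|_\infty+|W_x-w_j|$. The right side is independent of $Y_j$, and $\mathbb Ee^{Y_j}\le2$. Convex combinations follow by linearity. ∎

#### Proof of Lemma 5.3

For $z\in\mathbb C$, let $f_z(\omega)=\prod_i(1+zg_i(\omega_i))$. Write $f\equiv f'$ if the measures $f\mu$ and $f'\mu$ have the same marginals on every set of at most $k$ coordinates. Since $\int g_i\,d\mu_i=0$, each such marginal of $f_z\mu$ is a polynomial in $z$ of degree at most $k$. For any $k+1$ distinct nodes $z_j$, with Lagrange basis polynomials $\ell_j$, we thus have
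$$f_1\equiv\sum_j\ell_j(1)f_{z_j}.$$

First let $k=r$, and take $z_j=\sqrt{-1}\,(j-r/2)/(rH)$ for $j=0,\dots,r$. These nodes are imaginary and satisfy $|z_j|\le1/(2H)$. Hence
$$|f_{z_j}|=\prod_i(1+|z_j|^2g_i^2)^{1/2}\le e^{r/8},$$
$$\sum_j|\ell_j(1)|\le\Big(\frac{\sqrt5}2\,rH\Big)^r\sum_{j=0}^r\frac1{j!(r-j)!}\le(\sqrt5\,eH)^r.$$
The product of these two bounds is at most $(7H)^r$.

If $k=r+1$, add the node $z_*=-1/B$, for which $f_{z_*}\ge0$. Its coefficient $\prod_j(1-z_j)/(z_*-z_j)$ is negative: conjugate pairs of nodes contribute positive factors, and the node $0$ contributes $-B$. Each earlier coefficient is multiplied by $(1-z_*)/(z_j-z_*)$, whose modulus is at most $2B$. Move the term containing $f_{z_*}$ to the left side.

Put $\delta=(7H)^{-r}(2B)^{-\kappa}$. In both cases, after taking real parts, we have $f_1+h\equiv\theta$ with $h\ge0$, $\theta$ real and $|\theta|\le1/\delta$. The measure
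$$\pi=(1-\delta\theta+\delta f_1+\delta h)\,\mu$$
dominates $\delta f_1\mu=\delta\nu$. It has the required marginals, and in particular it has total mass one. ∎

#### Proof of Lemma 5.4

It suffices to construct one family for each of the three terms of $T_\alpha(b,p)$. Unused coordinates are set to zero, and indices above $n$ are ignored.

For $v\ge0$, let $h(v)=\log^\gamma(1+e^v)\ge v^\gamma$. Let $P_v$ give mass $e^{-v}/2$ to each of $\pm h(v)$, and the remaining mass to $0$. Then $\int\exp(|s|^\alpha)\,dP_v(s)=2$. In particular, random signs multiplied by $h(0)$ are admissible.

**First term.** Choose $v_i\ge0$ for $i\le q$ such that
$$\sum_iv_i=p/4,\qquad\sum_ib_iv_i^\gamma=(p/4)^\gamma\|b_{\le q}\|_\beta .$$
This is the equality case of Hölder's inequality; for $\alpha\le1$, take $v_1=p/4$. Independent variables with laws $P_{v_i}$ all take their positive values with probability at least $2^{-q}e^{-p/4}\ge e^{-p}$.

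**Second term.** Given $x\ge1$, let $y$ attain $K(x)$. Let $\mu$ be uniform on $\{-1,1\}^n$, and let $\nu$ be the product measure with means $y_i$, so that $g_i(\epsilon_i)=y_i\epsilon_i$. Under $\nu$, the sum $\sum_ib_i\epsilon_i$ has mean $K(x)$ and variance at most $\|b\|_2^2\le K(x)^2$. By Cantelli's inequality, the event $E=\{\sum_ib_i\epsilon_i\ge K(x)/2\}$ satisfies $\nu(E)\ge1/5$.

Suppose first that $p\le12r$. Then $p/q\le12$, so $K(N)+G\lesssim K(p)$, and independent signs account for both the second and the third term.

- If $p\le7$, then $K(p)\le\sqrt7\|b\|_2$. The Paley–Zygmund inequality gives $\mu(|\sum_ib_i\epsilon_i|\ge\|b\|_2/2)\ge3/16\ge e^{-p}$.
- If $p>7$, take $x=p/2$. The Cauchy–Schwarz inequality gives $\mu(E)\ge\nu(E)^2/\prod_i(1+y_i^2)\ge e^{-p/2}/25\ge e^{-p}$.

From now on let $p>12r$. Take $H=e^{p/r}/23$, $B=1$ and $x=rH^2$, so that $K(x)\ge K(N)/23$. Lemma 5.3 provides $k$-wise independent signs for which
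$$\pi(E)\ge\tfrac1{10}(23/7)^re^{-p}\ge e^{-p}.$$

**Third term.** Fix $u\in[1,p/r]$ at which the sum defining $G$ is at least $G/2$. Put
$$N'=Ne^{-\kappa u/r},\qquad\eta=10^{-7},\qquad v_i=\tfrac14\min\{u,\log(eN/i)\}\quad(i\le N').$$
Since $N'\ge re^{3p/(2r)}\ge2e^{18}$, we have $\eta N'\ge1$.

For $i\le\eta N'$, let $\mu_i=P_{v_i}$, and let $(1+g_i)\mu_i$ be the point mass at $h(v_i)$. Then $\|g_i\|_\infty\le2e^{v_i}\le B$, where $B=2e^{u/4}$. With $H=e^{p/r-\kappa u/(4r)}/14\ge1$, we also have
$$\sum_i\|g_i\|_\infty^2\le4\sum_{i\le\eta N'}\sqrt{eN/i}\le8\sqrt{e\eta NN'}\le rH^2.$$
By Lemma 5.3, there is a family in $\mathcal Y^k_\alpha$ such that $\xi_i=h(v_i)$ for all $i\le\eta N'$ with probability at least
$$(7H)^{-r}(2B)^{-\kappa}=2^re^{-p+\kappa u/4}(4e^{u/4})^{-\kappa}\ge e^{-p}.$$
The sequence $b_iv_i^\gamma$ is nonincreasing, so on this event
$$S\ge\sum_{i\le\eta N'}b_iv_i^\gamma\ge\frac\eta2\sum_{i\le N'}b_iv_i^\gamma\gtrsim G.\qquad∎$$

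## 6 Dependence of the Tail on the Parity of $k$

Fix $\alpha>0$ and an even $r\ge2$. For an integer $m\ge1$, let $p=2^mr$ and $N=re^{2p/r}$. For $s=1,\dots,m$, put $v_s=2^s$ and $n_s=\lfloor Ne^{-v_s}\rfloor\ge Ne^{-v_s}/2$. Take $n=n_1$ and
$$b_i=\sum_{s=1}^m\frac{\mathbf 1\{i\le n_s\}}{v_s^\gamma\,n_s}.$$

For $k=r$, choose $u=2^m$. Each $s$ then contributes at least $1$ to $G$, so $T_\alpha(b,p)\ge m$.

For $k=r+1$ and any admissible $u$, the contribution of $s$ to the sum defining $G$ is at most
$$\min\big\{(u/v_s)^\gamma,\ C,\ 2(u/v_s)^\gamma e^{v_s-u/r}\big\}.$$
The second bound follows from (5.8), and the third from the restriction $i\le Ne^{-u/r}$. Use the first bound when $v_s\ge u$, the second when $u/(2r)\le v_s<u$, and the third when $v_s<u/(2r)$. Summing over $s$ gives
$$G\lesssim1+\log(2r)+u^\gamma e^{-u/(2r)}\quad\text{for some }u\ge1,$$
so $G$ is bounded by a constant depending only on $\alpha$ and $r$. The other two terms are also bounded, because $K(N)\le\|b\|_1\lesssim1$ and $p^\gamma\|b_{\le r}\|_\beta\le p^\gamma rb_1\lesssim p^\gamma e^{-p/r}$.

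Finally, take $L_i=\lambda$ and $a=b/\lambda$, with $\lambda$ so large that $T_2(a,p)\le1$ for both values of $k$. By Theorem 2.4, the worst-case deviations at probability $e^{-p}$ for $k=r$ and $k=r+1$ differ by a factor of at least $c\log(p/r)$, where $c>0$ depends only on $\alpha$ and $r$. By Theorem 2.1, all their worst-case moments agree up to $C(\alpha)$.
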